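# The Proximal Average: Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal average of convex functions on a Hilbert space lies between the closed epigraphical average and the arithmetic average. It is also bisymmetric: a square array of functions may be averaged by rows first or by columns first. We prove that these two properties characterize it. Fix a real Banach space and $n\ge 2$ strictly positive weights. Then every $n$-ary operation on the convex, lower semicontinuous, proper functions that has both properties is the proximal average for a unique equivalent inner product. No monotonicity, continuity, symmetry or invariance is assumed. In particular, such an operation exists only when the space is isomorphic to a Hilbert space. For real-valued convex functions on $\mathbb R^N$, the same two properties single out a family that is indexed by positive semidefinite quadratic forms and contains the arithmetic average.

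**2020 Mathematics Subject Classification:** Primary 26E60, 52A41; Secondary 39B52, 46C15, 90C25.

**Keywords:** Arithmetic average, bisymmetry, characterization of Hilbert space, convex function, epigraphical average, Fenchel conjugate, proximal average.

## 1 Overview

Suppose that two convex, lower semicontinuous, proper functions $f$ and $g$ are to be merged, with equal weights, into a function $f\diamond g$ of the same kind. When does such a rule deserve to be called an average? One natural requirement is that the result lie between the closed epigraphical average and the arithmetic average:

$$\big(\tfrac12 f^*+\tfrac12 g^*\big)^*\le f\diamond g\le \tfrac12 f+\tfrac12 g. \tag{1}$$

Another is *bisymmetry*, which says that four functions can be averaged in pairs in either of two ways:

$$(f\diamond g)\diamond(h\diamond k)=(f\diamond h)\diamond(g\diamond k). \tag{2}$$

Neither bound in (1) can serve as $f\diamond g$, because both may be improper. In a Hilbert space, the *proximal average* can. It originates in [5], and Bauschke, Goebel, Lucet and Wang [4] developed its basic theory. Variants now exist for other kernels [6], Bregman distances [17], nonconvex functions [7], infinite families [8] and monotone operators [3]. Its recipe is to add a quadratic, form the epigraphical average, and subtract the quadratic again. This looks like one choice among many. Indeed, for positive numbers the analogues of (1) and (2) are satisfied by every power mean between the harmonic and the arithmetic mean.

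*We prove that for convex functions nothing can be chosen except the inner product.* If an operation on all convex, lower semicontinuous, proper functions on a real Banach space satisfies (1) and (2), then $0\diamond\iota_{\{0\}}$ is half the square of an equivalent Hilbert norm, and $\diamond$ is the proximal average for that norm. The same holds for any fixed number of functions and any fixed strictly positive weights (Theorem 6.3). Thus two elementary properties of the proximal average imply the rest of the theory in [4]. Moreover, no extension to a space that is not isomorphic to a Hilbert space can retain both.

The closest earlier results concern other objects. The characterizations of quasi-arithmetic means of numbers by Kolmogorov [14] and Aczél [1] assume strict monotonicity and continuity; recent work [12, 13] dispenses with continuity. Gardner, Hug and Weil [9] characterized $L_p$ addition of symmetric convex sets by associativity, continuity and linear covariance. Artstein-Avidan and Milman [2] characterized Fenchel conjugation by order reversal; see [10] for Banach spaces. We know of no published axiomatic characterization of the proximal average. As in [2], indicator functions of points are our test functions, but the operation is not assumed to respect the order. Instead, we use the fact that the two bounds in (1) agree at $b$ when $g=\iota_{\{b\}}$. Bisymmetry carries this equality to all other points in small steps, and the accumulated error tends to zero.

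Sections 2 and 3 contain the notation and the tools. In Section 4, we compute the mean of an arbitrary function and the indicator function of a point. The quadratic form emerges in Section 5, and the main theorem is proved in Section 6. Section 7 treats self-duality, monotonicity and variable weights, and shows that no hypothesis can be omitted. In Section 8, we pass to two smaller classes of functions, on which the arithmetic and epigraphical averages become admissible.

## 2 Standing Assumptions and Notation

In all that follows,

$$X \text{ is a nonzero real Banach space with dual } X^* \text{ and pairing } \langle\cdot,\cdot\rangle, \tag{3}$$

and $\Gamma(X)$ is the set of convex, lower semicontinuous, proper functions from $X$ to $\left]-\infty,+\infty\right]$. The Fenchel conjugate of a function on $X^*$ is always taken on $X$. We write $\iota_S$ for the indicator function of $S$ and abbreviate $\iota_a=\iota_{\{a\}}$. We assume that

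$$\mathcal F\subseteq\Gamma(X) \text{ contains } \iota_{[a,b]}+r \text{ for all } a,b\in X \text{ and } r\in\mathbb R, \tag{4}$$

that

$$n\ge2,\qquad \lambda_1,\dots,\lambda_n>0,\qquad \lambda_1+\dots+\lambda_n=1, \tag{5}$$

and that

$$\alpha\in\left]0,1\right[,\qquad \beta=1-\alpha. \tag{6}$$

Bold letters denote tuples, as in $\boldsymbol f=(f_1,\dots,f_n)$, $\boldsymbol f^*=(f_1^*,\dots,f_n^*)$ and $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$. For $\boldsymbol a\in X^n$, we set $\bar a=\sum_i\lambda_ia_i$.

**Definition 2.1 (bisymmetric mean)** *Let $\mathcal G\subseteq\Gamma(X)$. A mapping $M\colon\mathcal G^n\to\mathcal G$ is a* $\boldsymbol\lambda$-mean *on $\mathcal G$ if*

$$(\forall\boldsymbol f\in\mathcal G^n)\quad \Big(\sum_i\lambda_if_i^*\Big)^*\le M(\boldsymbol f)\le\sum_i\lambda_if_i. \tag{7}$$

*It is* bisymmetric *if, for every $n\times n$ array $(f_{ij})$ in $\mathcal G$,*

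$$M\big(M(f_{11},\dots,f_{1n}),\dots,M(f_{n1},\dots,f_{nn})\big)=M\big(M(f_{11},\dots,f_{n1}),\dots,M(f_{1n},\dots,f_{nn})\big). \tag{8}$$

For $n=2$, (8) is (2). Note that (7) forces $M(f,\dots,f)=f$ and that its left inequality is equivalent to

$$M(\boldsymbol f)^*\le\sum_i\lambda_if_i^*. \tag{9}$$

By a *quadratic form* we mean a function $Q(x)=B(x,x)$, where $B$ is bilinear, symmetric and positive semidefinite, but not necessarily continuous. We call $Q$ *Hilbertian* if $\sqrt{2Q}$ is a norm equivalent to that of $X$. For a quadratic form $Q$, set

$$p^Q(\boldsymbol f,\boldsymbol\lambda)(x)=-Q(x)+\inf_{\bar a=x}\ \sum_i\lambda_i(f_i+Q)(a_i). \tag{10}$$

If $X$ is a Hilbert space, $\mathfrak q=\frac12\|\cdot\|^2$ and $\mu>0$, then $p^{\mathfrak q/\mu}$ is the proximal average $p_\mu$ of [4]; see [4, Proposition 4.3]. Hence, when $Q$ is Hilbertian, $p^Q$ is the proximal average $p_1$ of the Hilbert space $(X,\sqrt{2Q})$.

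## 3 Auxiliary Results

We first record what we need from the existing theory.

**Fact 3.1** *Suppose that $X$ is a Hilbert space, identified with its dual. Let $\boldsymbol f\in\Gamma(X)^n$ and $\mu>0$.*

(i) *$p_\mu(\boldsymbol f,\boldsymbol\lambda)\in\Gamma(X)$ and $p_\mu(\boldsymbol f,\boldsymbol\lambda)^*=p_{1/\mu}(\boldsymbol f^*,\boldsymbol\lambda)$.*

(ii) *The proximal mappings $Pf=(\operatorname{Id}+\partial f)^{-1}$ satisfy $P\big(p_1(\boldsymbol f,\boldsymbol\lambda)\big)=\sum_i\lambda_iPf_i$.*

(iii) *If every $f_i^*$ is real-valued, then $\big(\sum_i\lambda_if_i^*\big)^*(x)=\inf_{\bar a=x}\sum_i\lambda_if_i(a_i)$ for all $x\in X$.*

(iv) *If $f=f^*$, then $f=\mathfrak q$.*

*Proof.* In [4], see Theorem 5.1 and Corollary 5.2 for (i), Theorem 6.7 for (ii), Fact 3.4(i) and Proposition 3.2(i) for (iii), and Proposition 3.3(i) for (iv). ■

**Proposition 3.2** *Let $Q$ be a quadratic form and let $\mathcal G\subseteq\Gamma(X)$. If $p^Q(\cdot,\boldsymbol\lambda)$ maps $\mathcal G^n$ into $\mathcal G$, then it is a bisymmetric $\boldsymbol\lambda$-mean on $\mathcal G$.*

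*Proof.* Taking all $a_i=x$ in (10) gives the right inequality in (7). Since $Q$ is convex,
$$p^Q(\boldsymbol f,\boldsymbol\lambda)(x)\ge\inf_{\bar a=x}\sum_i\lambda_if_i(a_i)\ge\langle x,x^*\rangle-\sum_i\lambda_if_i^*(x^*)$$
for every $x^*\in X^*$, which gives the left one. At $x$, both sides of (8) equal $-Q(x)$ plus the infimum of $\sum_{i,j}\lambda_i\lambda_j(f_{ij}+Q)(a_{ij})$ subject to $\sum_{i,j}\lambda_i\lambda_ja_{ij}=x$. ■

Let $S$ be a set with a binary operation $\diamond$. A function $u\colon S\to\mathbb R$ is *$\alpha$-convex* if $u(s\diamond t)\le\alpha u(s)+\beta u(t)$ for all $s,t\in S$. It is *$\alpha$-affine* if equality always holds. On a real vector space, these terms refer to the operation $(s,t)\mapsto\alpha s+\beta t$.

The next lemma is a special case of Rodé's abstract Hahn–Banach theorem [16], and Lemma 3.4(ii) is essentially due to Kuhn [15]. We include the short proofs.

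**Lemma 3.3 (support)** *Let $\diamond$ be an operation on $S$ that satisfies (2) and $s\diamond s=s$. Let $o\in S$, and suppose that for every $s\in S$ there exists $s'\in S$ with $s\diamond s'=o$. Then every $\alpha$-convex function $w\colon S\to\mathbb R$ has an $\alpha$-affine minorant that agrees with it at $o$.*

*Proof.* We may assume that $w(o)=0$. Let $\mathcal U$ be the set of $\alpha$-convex functions $u\le w$ with $u(o)=0$. Every $u\in\mathcal U$ satisfies $0\le\alpha u(s)+\beta w(s')$. Hence the pointwise infimum of a chain in $\mathcal U$ is real-valued, and it belongs to $\mathcal U$. By Zorn's lemma, $\mathcal U$ has a minimal element $u$.

By (2) and idempotence, the mappings $s\mapsto s\diamond t$ and $t\mapsto s\diamond t$ are homomorphisms of $(S,\diamond)$. So $s\mapsto u(s\diamond o)/\alpha$ is a member of $\mathcal U$ that lies below $u$, and minimality gives $u(s\diamond o)=\alpha u(s)$. It follows that, for fixed $s$, the function $t\mapsto\big(u(s\diamond t)-\alpha u(s)\big)/\beta$ is also a member of $\mathcal U$ that lies below $u$. It therefore equals $u$, which says that $u$ is $\alpha$-affine. ■

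**Lemma 3.4** *Let $V$ be a real vector space, and let $\mathbb K$ be the subfield of $\mathbb R$ generated by $\alpha$.*

(i) *If $u\colon V\to\mathbb R$ is $\alpha$-affine, then $u-u(0)$ is $\mathbb K$-linear. If $u$ is also bounded below, then it is constant.*

(ii) *If $\varphi\colon V\to\mathbb R$ is $\alpha$-convex and $y,v\in V$, then there is a convex function $\psi\colon\mathbb R\to\mathbb R$ such that $\psi(t)=\varphi(y+tv)$ for all $t\in\mathbb K$.*

*Proof.* (i): Assume that $u(0)=0$. Then $u(\alpha x)=\alpha u(x)$ and $u(\beta y)=\beta u(y)$, so $u(\alpha x+\beta y)=u(\alpha x)+u(\beta y)$. Thus $u$ is additive. The numbers $t$ with $u(t\,\cdot)=tu$ form a field that contains $\alpha$. Finally, an additive function that is bounded below vanishes.

(ii): By Lemma 3.3 and (i), $\varphi$ is a pointwise maximum of $\mathbb K$-affine functions. So it satisfies the convexity inequality for all weights in $\mathbb K\cap[0,1]$. Consequently, $t\mapsto\varphi(y+tv)$ has increasing difference quotients on $\mathbb K$. It is therefore Lipschitz on bounded subsets of $\mathbb K$, and its continuous extension to $\mathbb R$ is convex. ■

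## 4 Averaging with a Point

In this section and the next,

$$\diamond \text{ is a bisymmetric } (\alpha,\beta)\text{-mean on } \mathcal F. \tag{11}$$

**Proposition 4.1** *The following hold.*

(i) *For all $f\in\mathcal F$, $a,b\in X$ and $r\in\mathbb R$,*
$$\big(f\diamond(\iota_b+r)\big)(\alpha a+\beta b)\ge\alpha f(a)+\beta r, \tag{12}$$
*with equality if $a=b$.*

(ii) *There is a function $\kappa\colon X\times X\to\left[0,+\infty\right[$, vanishing on the diagonal, such that for all $a,b\in X$ and $s,r\in\mathbb R$,*
$$(\iota_a+s)\diamond(\iota_b+r)=\iota_{\alpha a+\beta b}+\alpha s+\beta r+\kappa(a,b). \tag{13}$$

*Proof.* (i): Since $(\iota_b+r)^*=\langle b,\cdot\rangle-r$, the value of the lower bound in (7) at $\alpha a+\beta b$ is
$$\sup_{x^*\in X^*}\alpha\big(\langle a,x^*\rangle-f^*(x^*)\big)+\beta r=\alpha f(a)+\beta r.$$
If $a=b$, then the upper bound has the same value.

(ii): By (i), the left side of (13) is $+\infty$ away from $\alpha a+\beta b$. Being proper, it is finite at that point. So (13) holds with a number $\kappa(a,b;s,r)\ge0$ that vanishes when $a=b$. Now apply (2) to the functions $\iota_a+s$, $\iota_b+r$, $\iota_a+s'$, $\iota_b+r'$, and use the case $a=b$ on both sides. This shows that $(s,r)\mapsto\kappa(a,b;s,r)$ is $\alpha$-affine on $\mathbb R^2$. By Lemma 3.4(i), it is constant. ■

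**Definition 4.2 (potential)** *A function $\varphi\colon X\to\mathbb R$ with $\varphi(0)=0$ is a* potential *of $\diamond$ if*

$$(\forall a,b\in X)\quad\kappa(a,b)=\alpha\varphi(a)+\beta\varphi(b)-\varphi(\alpha a+\beta b). \tag{14}$$

By (13), condition (14) holds exactly when the functions $\pi_a=\iota_a-\varphi(a)$ satisfy

$$(\forall a,b\in X)\quad\pi_a\diamond\pi_b=\pi_{\alpha a+\beta b}. \tag{15}$$

Every potential is $\alpha$-convex, because $\kappa\ge0$.

**Proposition 4.3** *The mean $\diamond$ has a potential.*

*Proof.* Let $S=\{\iota_a+s\mid a\in X,\ s\in\mathbb R\}$ and $o=\iota_0$, and set $w(\iota_a+s)=-s$. By (13), the hypotheses of Lemma 3.3 are satisfied. We obtain an $\alpha$-affine function $u\le w$ on $S$ with $u(\iota_0)=0$.

For fixed $a$, the function $s\mapsto-u(\iota_a+s)-s$ is nonnegative and $\alpha$-affine on $\mathbb R$. By Lemma 3.4(i), it is a constant $\varphi(a)$, and $\varphi(0)=0$. The zero set of $u$ is therefore $\{\iota_a-\varphi(a)\mid a\in X\}$. This set is closed under $\diamond$, which yields (15). ■

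The following result is the key step. It determines the mean whenever the second argument is finite at only one point.

**Theorem 4.4 (averaging with a point)** *Let $\varphi$ be a potential of $\diamond$, and set $\pi_b=\iota_b-\varphi(b)$. Then for all $f\in\mathcal F$ and $a,b\in X$,*

$$\big((f\diamond\pi_b)+\varphi\big)(\alpha a+\beta b)=\alpha\,(f+\varphi)(a). \tag{16}$$

*Proof.* Fix $f$ and $a$, and denote the left side of (16) by $F(b)\in\left]-\infty,+\infty\right]$. The case of equality in (12) gives $F(a)=\alpha(f+\varphi)(a)$. So it suffices to prove that $F$ is constant.

Take $b,v\in X$, and set
$$y=\alpha a+\beta b,\qquad y'=\alpha a+\beta(b+v)=y+\beta v.$$
Choose $d\in X$ with $\alpha b+\beta d=y'$. Then $\alpha(b+v)+\beta d=y+v$. By (15) and (2),

$$\begin{aligned}(f\diamond\pi_b)\diamond\pi_{y+v}&=(f\diamond\pi_b)\diamond(\pi_{b+v}\diamond\pi_d)\\&=(f\diamond\pi_{b+v})\diamond(\pi_b\diamond\pi_d)=(f\diamond\pi_{b+v})\diamond\pi_{y'}.\end{aligned} \tag{17}$$

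We evaluate (17) at $y'=\alpha y+\beta(y+v)$. By (12), the first expression is at least $\alpha F(b)-\alpha\varphi(y)-\beta\varphi(y+v)$. By the case of equality in (12), the last expression equals $\alpha F(b+v)-\varphi(y')$. In view of (14),

$$F(b)\le F(b+v)+\alpha^{-1}\kappa(y,y+v). \tag{18}$$

Now fix an integer $m\ge1/\beta$, let $k\ge m$ be an integer, and set $t_j=\beta j/k$. Apply (18) with $(b+jv/k,\ v/k)$ in place of $(b,v)$, for $j=0,\dots,k-1$. Chaining these inequalities gives

$$F(b)\le F(b+v)+\alpha^{-1}\sum_{j=0}^{k-1}\kappa\big(y+t_jv,\ y+(t_j+\tfrac1k)v\big). \tag{19}$$

Let $\psi$ be the convex function from Lemma 3.4(ii), and let $\psi'$ be its right derivative. The numbers $t_j$, $t_j+\beta/k$ and $t_j+1/k$ belong to $\mathbb K$, and $t_j+1/k\le t_{j+m}$. Hence the $j$th summand in (19) is

$$\begin{aligned}\alpha\psi(t_j)+\beta\psi\big(t_j+\tfrac1k\big)-\psi\big(t_j+\tfrac\beta k\big)&\le\frac{\alpha\beta}{k}\Big(\psi'\big(t_j+\tfrac1k\big)-\psi'(t_j)\Big)\\&\le\frac1k\big(\psi'(t_{j+m})-\psi'(t_j)\big).\end{aligned}$$

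These bounds telescope, and $t_{k+m}\le2$. Therefore the sum in (19) is at most $\frac mk\big(\psi'(2)-\psi'(0)\big)$. Letting $k\to+\infty$, we obtain $F(b)\le F(b+v)$. Since $b$ and $v$ are arbitrary, $F$ is constant. ■

## 5 The Quadratic Form

We now use the convexity of $f\diamond\pi_b$. For this purpose, we need means whose first weight is close to $1$.

**Lemma 5.1** *The operation $f\bullet g=f\diamond(f\diamond g)$ is a bisymmetric $(1-\beta^2,\beta^2)$-mean on $\mathcal F$. Every potential of $\diamond$ is a potential of $\bullet$.*

*Proof.* Applying the right inequality in (7) twice, and (9) twice, shows that $\bullet$ is a mean with the stated weights. Equip $\mathcal F^2$ with the componentwise operations. Then (2) says that $\diamond\colon\mathcal F^2\to\mathcal F$ is a $\diamond$-homomorphism. The mapping $\bullet\colon\mathcal F^2\to\mathcal F$ is composed of $\diamond$ and coordinate projections, so it is a $\diamond$-homomorphism as well. Every $\diamond$-homomorphism is a $\bullet$-homomorphism, and thus $\bullet$ satisfies (2). The last assertion follows from (15). ■

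**Theorem 5.2 (quadratic potential)** *Exactly one quadratic form $Q$ is a potential of $\diamond$. It satisfies*

$$(\forall f\in\mathcal F)(\forall a\in X)\quad(f\diamond\iota_0)(\alpha a)=\alpha f(a)+\alpha\beta\,Q(a). \tag{20}$$

*Proof.* Let $\varphi$ be a potential, and write
$$\Delta(y,v)=\varphi(y+v)+\varphi(y-v)-2\varphi(y).$$
Set $\tau_k=1-\beta^{2^k}\in\mathbb K$. Iterating Lemma 5.1 produces bisymmetric $(\tau_k,1-\tau_k)$-means $\diamond_k$ on $\mathcal F$, each with potential $\varphi$.

Take $y,z,v\in X$. Choose $b$ with $\tau_kz+(1-\tau_k)b=y$, and set $g=\iota_{[z-v,z+v]}\diamond_k\pi_b$. Theorem 4.4, applied to $\diamond_k$, yields
$$(\forall t\in[-1,1])\quad g(y+t\tau_kv)=\tau_k\varphi(z+tv)-\varphi(y+t\tau_kv).$$
Since $g$ is convex, $\Delta(y,\tau_kv)\le\tau_k\Delta(z,v)$. By Lemma 3.4(ii), we may let $k\to+\infty$ to get $\Delta(y,v)\le\Delta(z,v)$. As $y$ and $z$ are arbitrary, there is a function $Q\colon X\to\mathbb R$ with

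$$(\forall y,v\in X)\quad\Delta(y,v)=2Q(v). \tag{21}$$

We have $Q\ge0$ by Lemma 3.4(ii), and $2Q(v)=\varphi(v)+\varphi(-v)$. Adding the instances $y=u$ and $y=-u$ of (21) therefore gives

$$Q(u+v)+Q(u-v)=2Q(u)+2Q(v). \tag{22}$$

Next, take $a,b\in X$, and let $\psi$ be the function from Lemma 3.4(ii) for $y=b$ and $v=a-b$. By (21), $\psi$ has constant second differences on each lattice $\frac1k\mathbb Z$. On that lattice, it thus agrees with the polynomial of degree at most $2$ that interpolates it at $-1,0,1$. By continuity, $\psi$ equals this polynomial, in which the coefficient of $t^2$ is $Q(a-b)$. Consequently,

$$\kappa(a,b)=\alpha\psi(1)+\beta\psi(0)-\psi(\alpha)=\alpha\beta\,Q(a-b). \tag{23}$$

Taking $b=0$ in (16), (14) and (23), we obtain (20).

If $f$ is the indicator function of a segment, then (20) shows that $Q$ is convex on that segment. So $Q$ is convex, and hence continuous along every line. By (22) and the argument of Jordan and von Neumann [11], the function $B(u,v)=\frac14\big(Q(u+v)-Q(u-v)\big)$ is symmetric and biadditive, and $B(u,u)=Q(u)$. Since $t\mapsto B(tu,v)$ is continuous, $B$ is bilinear. Thus $Q$ is a quadratic form.

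Every quadratic form $R$ satisfies $\alpha R(a)+\beta R(b)-R(\alpha a+\beta b)=\alpha\beta R(a-b)$. By (23), $R$ is therefore a potential if and only if $R=Q$. ■

We call $Q$ the *quadratic form of* $\diamond$.

**Remark 5.3 (some history)** Wang and Bauschke [17] tested the convexity of their Bregman proximal average on the real line by averaging the indicator function of a point with the zero function and letting one weight tend to $0$. They deduced that the Bregman distance must be separately convex. The derivation of (21) uses the same kind of test. In [17], the formula for the average is a definition, whereas here it comes from Theorem 4.4.

## 6 Uniqueness

Averaging with suitable points moves any given arguments of $f_1,\dots,f_n$ to the origin, where the upper bound in (7) applies. Repeated averaging with $\iota_0$ makes the lower bound asymptotically sharp. These two observations lead to the following result.

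**Proposition 6.1** *Let $\diamond$ be a bisymmetric $(\alpha,\beta)$-mean on $\mathcal F$ with quadratic form $Q$. Let $M$ be a $\boldsymbol\lambda$-mean on $\mathcal F$ such that*

$$(\forall\boldsymbol f,\boldsymbol g\in\mathcal F^n)\quad M(\boldsymbol f)\diamond M(\boldsymbol g)=M(f_1\diamond g_1,\dots,f_n\diamond g_n). \tag{24}$$

*Then the following hold for every $\boldsymbol f\in\mathcal F^n$.*

(i) *$M(\boldsymbol f)\le p^Q(\boldsymbol f,\boldsymbol\lambda)$.*

(ii) *If $(f_i+\theta Q)^*$ is real-valued for all $i$ and all $\theta>0$, then*
$$M(\boldsymbol f)\ge\Big(\sum_i\lambda_i(f_i+Q)^*\Big)^*-Q.$$

*Proof.* Set $h=M(\boldsymbol f)$ and $\pi_a=\iota_a-Q(a)$.

(i): We first claim that

$$(\forall\boldsymbol b\in X^n)\quad M(\pi_{b_1},\dots,\pi_{b_n})=\pi_{\bar b}. \tag{25}$$

The left side is proper and, by (7), at least $\iota_{\bar b}-\sum_i\lambda_iQ(b_i)$. So it equals $\pi_{\bar b}+w(\boldsymbol b)$ for some real number $w(\boldsymbol b)\ge-\sum_i\lambda_iQ(b_i)$, and $w(\boldsymbol 0)=0$. By (24), (13) and (15), $w$ is $\alpha$-affine on $X^n$. It is thus additive, by Lemma 3.4(i). For every integer $k\ge1$,
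$$w(\boldsymbol b)=k\,w(\boldsymbol b/k)\ge-\frac1k\sum_i\lambda_iQ(b_i).$$
Hence $w\ge0$, and so $w=0$. This proves (25).

Now take $\boldsymbol a\in X^n$ and set $b_i=-\alpha a_i/\beta$. Then $\alpha a_i+\beta b_i=0$ and $\alpha\bar a+\beta\bar b=0$. By (25), (24) and (7),
$$h\diamond\pi_{\bar b}=M(f_1\diamond\pi_{b_1},\dots,f_n\diamond\pi_{b_n})\le\sum_i\lambda_i\,(f_i\diamond\pi_{b_i}).$$
Evaluating at $0$ and using Theorem 4.4 with the potential $Q$, we find that
$$\alpha(h+Q)(\bar a)\le\alpha\sum_i\lambda_i(f_i+Q)(a_i).$$
In view of (10), this is (i).

(ii): Set $Tf=f\diamond\iota_0$. Since $M(\iota_0,\dots,\iota_0)=\iota_0$, (24) gives $T^kh=M(T^kf_1,\dots,T^kf_n)$ for every $k\ge1$. Iterating (16) with $b=0$ yields $(T^kf+Q)(\alpha^ka)=\alpha^k(f+Q)(a)$. With $\theta_k=1-\alpha^k$, this reads
$$(T^kf)(\alpha^ka)=\alpha^k(f+\theta_kQ)(a).$$
Consequently, $(T^kf)^*=\alpha^k(f+\theta_kQ)^*$. Using $Q\ge0$ and (9), we deduce that

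$$(h+Q)^*\le(h+\theta_kQ)^*\le\sum_i\lambda_i(f_i+\theta_kQ)^*. \tag{26}$$

For fixed $x^*$, the function $\theta\mapsto(f_i+\theta Q)^*(x^*)$ is convex and finite on $\left]0,+\infty\right[$, hence continuous at $1$. Letting $k\to+\infty$ in (26) gives $(h+Q)^*\le\sum_i\lambda_i(f_i+Q)^*$. The claim follows by conjugation, because $h+Q\ge(h+Q)^{**}$. ■

**Lemma 6.2** *Let $M$ be a bisymmetric $\boldsymbol\lambda$-mean on $\mathcal F$. Then $f\diamond g=M(f,g,\dots,g)$ defines a bisymmetric $(\lambda_1,1-\lambda_1)$-mean on $\mathcal F$, and (24) holds.*

*Proof.* The bounds for $\diamond$ are instances of (7). Applying (8) to the array whose first row is $\boldsymbol f$ and whose other rows are $\boldsymbol g$ gives (24). Taking $\boldsymbol f=(f,g,\dots,g)$ and $\boldsymbol g=(h,k,\dots,k)$ in (24) gives (2). ■

We can now prove the main result.

**Theorem 6.3 (uniqueness)** *For a mapping $M\colon\Gamma(X)^n\to\Gamma(X)$, the following are equivalent.*

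(i) *$M$ is a bisymmetric $\boldsymbol\lambda$-mean, i.e., it satisfies (7) and (8).*

(ii) *There is a Hilbertian quadratic form $Q$ on $X$ such that $M=p^Q(\cdot,\boldsymbol\lambda)$.*

*In this case, $Q$ is unique and given by*

$$Q=\frac{\lambda_1}{1-\lambda_1}\,M(0,\iota_0,\dots,\iota_0). \tag{27}$$

*Proof.* Suppose that (ii) holds. Then (i) follows from Proposition 3.2, and (27) follows from (10).

Conversely, suppose that (i) holds. Take $\mathcal F=\Gamma(X)$ and $\alpha=\lambda_1$. Let $\diamond$ be as in Lemma 6.2, and let $Q$ be its quadratic form.

By (20) with $f=0$, we have $Q=(\alpha/\beta)(0\diamond\iota_0)\in\Gamma(X)$. A real-valued, lower semicontinuous, convex function on a Banach space is continuous (see, e.g., [18, Section 2.2]). By homogeneity, $Q\le C\|\cdot\|^2$ for some $C>0$.

Next, take $x^*\in X^*$ and $u\in X$, and set $h=M(0,x^*,\dots,x^*)$. Proposition 6.1(i), with $\boldsymbol a=(\beta u,-\alpha u,\dots,-\alpha u)$ in (10), shows that

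$$-\infty<h(0)\le\alpha\beta\big(Q(u)-\langle u,x^*\rangle\big). \tag{28}$$

Thus every $x^*\in X^*$ is bounded above on the symmetric set $\{u\mid Q(u)\le1\}$. By the Uniform Boundedness Principle, this set is bounded. Hence $Q\ge c\|\cdot\|^2$ for some $c>0$. Altogether, $Q$ is Hilbertian.

Finally, let $\boldsymbol f\in\Gamma(X)^n$. Each $f_i$ has a continuous affine minorant, so $(f_i+\theta Q)^*$ is real-valued for every $\theta>0$. Proposition 6.1 yields

$$\Big(\sum_i\lambda_i(f_i+Q)^*\Big)^*-Q\le M(\boldsymbol f)\le p^Q(\boldsymbol f,\boldsymbol\lambda). \tag{29}$$

The outer terms coincide by Fact 3.1(iii), applied to the functions $f_i+Q$ on the Hilbert space $(X,\sqrt{2Q})$. ■

**Corollary 6.4 (characterization of Hilbert space)** *There exists a bisymmetric $\boldsymbol\lambda$-mean on $\Gamma(X)$ if and only if $X$ is isomorphic to a Hilbert space.*

*Proof.* Necessity is contained in Theorem 6.3. Sufficiency follows from Fact 3.1(i) and Proposition 3.2. ■

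## 7 Self-Duality, Monotonicity and Variable Weights

If $X$ already carries an inner product, one more condition identifies the averages studied in [4].

**Corollary 7.1 (self-duality and isometric invariance)** *Suppose that $X$ is a Hilbert space, identified with its dual, and let $M$ be a bisymmetric $\boldsymbol\lambda$-mean on $\Gamma(X)$.*

(i) *$M(\boldsymbol f)^*=M(\boldsymbol f^*)$ for all $\boldsymbol f$ if and only if $M=p_1(\cdot,\boldsymbol\lambda)$.*

(ii) *$M(f_1\circ U,\dots,f_n\circ U)=M(\boldsymbol f)\circ U$ for all $\boldsymbol f$ and all surjective linear isometries $U$ of $X$ if and only if $M=p_\mu(\cdot,\boldsymbol\lambda)$ for some $\mu>0$.*

*Proof.* The "if" parts follow from Fact 3.1(i) and (10). For the converses, write $M=p^Q(\cdot,\boldsymbol\lambda)$ and $\rho=(1-\lambda_1)/\lambda_1$.

(i): By (10), $M(0,\iota_0,\dots,\iota_0)=\rho Q$ and $M(\iota_0,0,\dots,0)=\rho^{-1}Q$. Since $(\rho Q)^*=\rho^{-1}Q^*$, self-duality gives $Q^*=Q$. So $Q=\mathfrak q$ by Fact 3.1(iv).

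(ii): By (27), $Q\circ U=Q$ for every $U$. Hence $Q$ is constant on the unit sphere. ■

The inequalities (7) may be replaced by monotonicity and a normalization.

**Corollary 7.2 (monotone means)** *Let $M\colon\Gamma(X)^n\to\Gamma(X)$ satisfy (8) and be order preserving in each argument. Suppose that*
$$M(f+r_1,\dots,f+r_n)=f+\sum_i\lambda_ir_i$$
*for all $f\in\Gamma(X)$ and $\boldsymbol r\in\mathbb R^n$. Then $M=p^Q(\cdot,\boldsymbol\lambda)$ for a Hilbertian quadratic form $Q$.*

*Proof.* If all $f_i(x)$ are finite, then $f_i\le\iota_x+f_i(x)$, and so $M(\boldsymbol f)(x)\le\sum_i\lambda_if_i(x)$. If all $f_i^*(x^*)$ are finite, then $f_i\ge x^*-f_i^*(x^*)$, and so $M(\boldsymbol f)\ge x^*-\sum_i\lambda_if_i^*(x^*)$. Thus (7) holds, and Theorem 6.3 applies. ■

The next version, in the spirit of Kolmogorov [14], covers all weights at once.

**Corollary 7.3 (variable weights)** *Suppose that a $\boldsymbol\lambda$-mean $M_{\boldsymbol\lambda}$ on $\Gamma(X)$ is given for every $n$ and $\boldsymbol\lambda$ as in (5). Assume that the result is unchanged when functions and weights are permuted together. Assume also that, for all weight vectors $\boldsymbol\lambda,\boldsymbol\nu$ and every array $(f_{ij})$ of the matching size,*

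$$M_{\boldsymbol\lambda}\Big(\big(M_{\boldsymbol\nu}((f_{ij})_j)\big)_i\Big)=M_{(\lambda_i\nu_j)_{i,j}}\big((f_{ij})_{i,j}\big). \tag{30}$$

*Then there is a single Hilbertian quadratic form $Q$ such that $M_{\boldsymbol\lambda}=p^Q(\cdot,\boldsymbol\lambda)$ for all $\boldsymbol\lambda$.*

*Proof.* By (30) and permutation invariance, $\diamond=M_{(1/2,1/2)}$ is bisymmetric and every $M_{\boldsymbol\lambda}$ satisfies (24). The quadratic form $Q$ of $\diamond$ is Hilbertian by Theorem 6.3 and (20). Proposition 6.1 then gives (29) for every $M_{\boldsymbol\lambda}$, and the outer terms of (29) coincide. ■

Two examples show that none of the hypotheses in Theorem 6.3(i) can simply be deleted.

**Example 7.4 (bisymmetry is needed)** Suppose that $X$ is reflexive, and consider the kernel average [6]
$$(f\diamond g)(x)=\inf_{\alpha a+\beta b=x}\Big(\alpha f(a)+\beta g(b)+\tfrac12\alpha\beta\|a-b\|^2\Big).$$
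It is convex and proper, and it is lower semicontinuous by weak compactness of balls. It satisfies (7), and (13) holds with $\kappa(a,b)=\frac12\alpha\beta\|a-b\|^2$. By (23), it can be bisymmetric only if the norm comes from an inner product. In particular, on $\ell_p$ with $1<p<+\infty$ and $p\neq2$, there are $(\alpha,\beta)$-means, but by Corollary 6.4 none of them is bisymmetric.

**Example 7.5 (both inequalities are needed)** Suppose that $X$ is a Hilbert space. Set $\chi(f)=\|Pf(0)\|^2$ and
$$M_\pm(\boldsymbol f)=p_1(\boldsymbol f,\boldsymbol\lambda)\pm\Big(\sum_i\lambda_i\chi(f_i)-\chi\big(p_1(\boldsymbol f,\boldsymbol\lambda)\big)\Big).$$
Then $M_+$ and $M_-$ satisfy (8). The left inequality in (7) holds for $M_+$, and the right one holds for $M_-$. Neither mapping is of the form $p^Q(\cdot,\boldsymbol\lambda)$.

*Proof.* Adding a constant to $f$ does not change $\chi(f)$. Hence $\Theta f=f\pm\chi(f)$ defines a bijection of $\Gamma(X)$, and $M_\pm(\boldsymbol f)=\Theta^{-1}p_1\big((\Theta f_i)_i,\boldsymbol\lambda\big)$. This gives (8). By Fact 3.1(ii), the term in large parentheses is the weighted variance of the points $Pf_i(0)$. It is nonnegative, which gives the stated inequalities. It vanishes at $(0,\iota_0,\dots,\iota_0)$, so (27) would force $Q=\mathfrak q$. However, it is strictly positive at $(\iota_a,\iota_0,\dots,\iota_0)$ when $a\ne0$. ■

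**Remark 7.6** We do not know whether Corollary 7.2 remains true if $M$ is assumed to be strictly order preserving and the normalization is weakened to $M(f,\dots,f)=f$, with the weights left unspecified.

## 8 The Arithmetic and Epigraphical Averages

On $\Gamma(X)$, the two classical averages are excluded because they can be improper. On suitable smaller classes they reappear, as the case $Q=0$. In this section,

$$X=\mathbb R^N, \text{ identified with its dual}. \tag{31}$$

Let $\mathcal R$ be the set of real-valued convex functions on $X$, and set $\mathcal R^*=\{f^*\mid f\in\mathcal R\}$. Thus $\mathcal R^*$ consists of the supercoercive members of $\Gamma(X)$.

**Theorem 8.1 (supercoercive and real-valued functions)** *As $Q$ ranges over all quadratic forms on $X$, including the degenerate ones, the following hold.*

(i) *The bisymmetric $\boldsymbol\lambda$-means on $\mathcal R^*$ are exactly the mappings $p^Q(\cdot,\boldsymbol\lambda)$. The choice $Q=0$ gives the epigraphical average.*

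(ii) *The bisymmetric $\boldsymbol\lambda$-means on $\mathcal R$ are exactly the mappings $\boldsymbol f\mapsto p^Q(\boldsymbol f^*,\boldsymbol\lambda)^*$. The choice $Q=0$ gives the arithmetic average, and $Q=\mu\mathfrak q$ with $\mu>0$ gives $p_\mu(\cdot,\boldsymbol\lambda)$.*

*Proof.* (i): Let $Q$ be a quadratic form and let $f_1,\dots,f_n\in\mathcal R^*$. For $\theta\ge0$, we have $(f_i+\theta Q)^*\le f_i^*$, so this conjugate is real-valued. By Fact 3.1(iii),

$$p^Q(\boldsymbol f,\boldsymbol\lambda)=\Big(\sum_i\lambda_i(f_i+Q)^*\Big)^*-Q. \tag{32}$$

In particular, $p^Q(\boldsymbol f,\boldsymbol\lambda)$ is lower semicontinuous and proper. It is convex, because (10) can be rewritten as
$$p^Q(\boldsymbol f,\boldsymbol\lambda)(x)=\inf_{\bar a=x}\sum_i\lambda_i\big(f_i(a_i)+Q(a_i-x)\big),$$
and the expression being minimized is jointly convex in $(\boldsymbol a,x)$. The same formula shows that its conjugate is at most $\sum_i\lambda_if_i^*$. Thus $p^Q(\boldsymbol f,\boldsymbol\lambda)\in\mathcal R^*$, and Proposition 3.2 applies.

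Conversely, let $M$ be a bisymmetric $\boldsymbol\lambda$-mean on $\mathcal R^*$. The class $\mathcal F=\mathcal R^*$ satisfies (4). Let $Q$ be the quadratic form of the mean $\diamond$ from Lemma 6.2. Then Proposition 6.1 and (32) give $M=p^Q(\cdot,\boldsymbol\lambda)$. The case $Q=0$ is read off from (10).

(ii): By (9), conjugation interchanges the two inequalities in (7), and it preserves (8). Hence $M$ is a bisymmetric $\boldsymbol\lambda$-mean on $\mathcal R$ if and only if $\boldsymbol g\mapsto M(\boldsymbol g^*)^*$ is one on $\mathcal R^*$. Now use (i). The special cases follow from (32) and Fact 3.1(i). ■

We close by returning to the comparison with numbers made in Section 1.

**Example 8.2 (which means of numbers extend)** Suppose that $N=1$, and identify $\gamma>0$ with the function $\gamma\mathfrak q$. Every weighted power mean of order $r\in[-1,1]$ is then a bisymmetric $\boldsymbol\lambda$-mean on $\{\gamma\mathfrak q\mid\gamma>0\}$. It extends to a bisymmetric $\boldsymbol\lambda$-mean on $\mathcal R$ only if $r=1$. In particular, the geometric mean has no such extension, even to functions of one variable.

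*Proof.* By Theorem 8.1(ii) and [4, Example 4.5], a bisymmetric $\boldsymbol\lambda$-mean on $\mathcal R$ restricts either to the arithmetic mean or, for some $\mu>0$, to
$$\delta_\mu(\boldsymbol\gamma)=\Big(\sum_i\frac{\lambda_i}{\gamma_i+\mu^{-1}}\Big)^{-1}-\mu^{-1}.$$
We have $t^{-1}\delta_\mu(t\boldsymbol\gamma)=\delta_{t\mu}(\boldsymbol\gamma)$. This tends to the arithmetic mean as $t\to0^+$ and to the harmonic mean as $t\to+\infty$. Hence $\delta_\mu$ is not positively homogeneous, whereas every power mean is. ■
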